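# Large-scale Charging of Electric Vehicles at Constant Cost: How Far Index Policies Can Go

Claude

*Autonomous unpublished manuscript*

**Abstract**—The scheduling of electric vehicle (EV) charging is considered for a facility with $N$ chargers, at most $M$ of which may be active at a time. The charging cost is constant and the non-completion penalty is linear. A policy is judged by the worst-case fraction of the clairvoyant optimal energy that it delivers. Yu, Xu and Tong proposed Whittle's index policy followed by an interchange based on the less laxity and longer processing time (LLLP) principle. When ties follow a fixed order of the chargers, its guarantee is exactly $1/2$.

Breaking the same ties by least laxity is shown to guarantee $4/5$, for all $M$ and $N$. Little more is possible within the principle: if $M$ is a multiple of five and $N/M$ is large, no non-idling policy that ranks EVs by an LLLP-consistent index of their own states guarantees more than $21/25$. An online policy that is optimal for every arrival sequence exists if and only if $\min\{M,N-M\}\le1$. Otherwise the smallest worst-case loss per slot is of order $\min\{M,N-M\}$.

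**Index Terms**—Charging of electric vehicles; deadline scheduling; Whittle's index; least laxity first; competitive analysis.

## I. Introduction

A public charging facility usually has more plugs than its feeder can supply at once. The operator must decide in each slot which vehicles wait, before knowing who arrives next. Index policies make this decision by sorting, so they scale to large facilities.

Yu, Xu and Tong [1] modeled the problem as a restless bandit [2]. They showed that Whittle's index policy is optimal when the power limit is slack, and they found the index in closed form for a constant charging cost. That index does not depend on the arrival statistics. It also takes the same value for all unfinished EVs with time to spare. To separate such EVs, they added an interchange step based on the LLLP principle [3].

LLLP is only a partial order, and many policies respect it. This raises two questions. How much can be gained by completing the order well? How much must still be lost under the best completion?

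### A. Summary of Results

We study both questions for a constant cost and a linear penalty. The profit is then determined by the delivered energy, up to the effect of discounting.

First, the interchange step does not improve the worst case. With ties resolved by a fixed order of the chargers, the policy of [1] guarantees $1/2$ of the optimum, as does every non-idling policy.

Second, resolving the ties by least laxity guarantees $4/5$. This holds for every arrival sequence, including overloaded ones, with on/off chargers and no extra capacity.

Third, no LLLP-consistent index guarantees more than $21/25$ when $M$ is a multiple of five and $N/M$ is large. For these $M$, the best guarantee valid for all $N$ lies between $0.80$ and $0.84$. We do not determine its exact value.

Finally, suitable tie-breaking extends the optimality of Whittle's index policy from $M=N$ to $M=1$ and $M=N-1$. For every other $M$, each online policy loses at least $\min\{M,N-M\}/24$ units of energy per slot on some input. Tie-breaking alone keeps the loss at or below $\min\{M,N-M\}/5$.

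### B. Related Work

Xu, Pan and Tong [3] established the LLLP principle and simulated least laxity first (LLF) with LLLP tie-breaking. They proposed ranking the policies that obey the principle as a research direction. A sequel to [1] bounds the optimality gap of Whittle's index policy and shows that it vanishes in light traffic [4].

Dertouzos and Mok [5] showed that no online multiprocessor policy meets all deadlines on every feasible input. The two-scenario example in Appendix D adapts their argument. Later work measured the extra speed or capacity needed to meet all deadlines [6]–[8], and this approach has been applied to LLF-type EV charging [9]. Draining the laxity of long jobs with short ones, as we do in Appendix C, is an idea from that literature.

Partial service has mostly been studied with job-dependent values [10]–[12]. Greedy arguments give the fraction $1/2$. Online allocation methods give $1-1/e$ in fractional or large-budget regimes [13], [14]. Without deadlines, a utilization guarantee of $3/4$ is known for list scheduling [15]. For delivered energy under deadlines, we know of no earlier guarantee above $1-1/e$ that holds for all $M$. Our proof constructs a dual solution to Horn's flow formulation [16].

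## II. Problem Formulation

### A. The Charging Model

We use the model of [1] under the following assumptions.

- **A1.** Time is slotted. There are $N$ chargers, and at most $M$ are active in each slot, where $1\le M\le N$.
- **A2.** EV $j$ arrives in slot $r_j$ and reveals its deadline $d_j$ and integer demand $b_j$. It occupies a charger in slots $r_j,\dots,d_j-1$, whatever the scheduler does.
- **A3.** An active charger delivers one unit per slot. Preemption is free.
- **A4.** Each unit earns $1-c_0>0$. A shortfall of $B$ units costs $F(B)=\kappa B$ at the deadline, with $\kappa>0$.

The state of EV $j$ is $(T_j[t],B_j[t])$, where $T_j[t]=d_j-t$ is its lead time and $B_j[t]$ its remaining demand. Its laxity is $L_j[t]=T_j[t]-B_j[t]$. We write $x^+=\max\{x,0\}$.

An EV is *present* while it occupies a charger. A present EV is *pending* if $B_j[t]>0$, and *urgent* if $L_j[t]\le0$. A pending EV that is not charged *waits*. A policy is *non-idling* if it charges $M$ EVs whenever some EV waits.

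### B. A Worst-case Performance Measure

A *trace* is a finite arrival sequence with at most $N$ EVs present at a time. Let $E_\pi$ be the energy delivered on a trace by an online policy $\pi$. Let $E^*$ be the largest energy delivered by any schedule.

**Definition 1 (Guarantee).** The guarantee $\gamma_{M,N}(\pi)$ is the infimum of $E_\pi/E^*$ over traces with $E^*>0$. We write $\gamma_M(\pi)=\inf_N\gamma_{M,N}(\pi)$.

This measure transfers to the Markov decision process of [1]. Let $G_\pi$, $G$ and $G_0$ be the expected $\beta$-discounted rewards of $\pi$, of an optimal policy, and of the policy that never charges. Put $w=1-c_0+\kappa$, and let $\bar T$ bound the lead times.

**Proposition 1.**

1. If $E_\pi\ge\gamma E^*$ on every trace, then for every arrival law and every $\beta\in(0,1)$,
$$G_\pi-G_0\ge\gamma\,(G-G_0)-2wM\bar T .$$
2. The periodic repetition of a trace is an arrival law allowed in [1]. If $E^*>0$ and $\pi$ delivers at most $\gamma E^*$ in each repetition, then
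$$\limsup_{\beta\to1}\frac{G_\pi-G_0}{G-G_0}\le\gamma .$$

*Proof.* See Appendix E. ∎

The additive term in part 1 does not depend on $\beta$, whereas the rewards grow like $1/(1-\beta)$.

## III. Whittle's Index and Its Ties

### A. The Index and the LLLP Principle

By Theorem 1 of [1], under A4 the Whittle index is
$$
\nu_W(T,B)=\begin{cases}0,&B=0,\\ 1-c_0,&0<B<T,\\ 1-c_0+\beta^{T-1}\kappa,&B\ge T\ge1.\end{cases}
$$
Urgent EVs therefore come first, and all other pending EVs are tied.

**Definition 2 (LLLP order [3]).** EV $j$ *dominates* EV $i$ if $L_j\le L_i$ and $B_j\ge B_i$, with at least one inequality strict.

Algorithm 1 of [1] selects the $M$ chargers of largest index. It then exchanges selected chargers for unselected ones that dominate them. Ties between incomparable EVs are left unspecified. Each coordinate of the LLLP order gives a way of resolving them.

**Definition 3 (LLF and LPF).** An *LLF policy* is a non-idling policy that gives priority to smaller $L_j^+$. A *longest processing first (LPF) policy* is a non-idling policy that gives priority to urgent EVs, and among the others to larger $B_j$. Remaining ties are broken arbitrarily.

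The order among urgent EVs is free in both definitions. Both classes therefore contain versions of Whittle's index policy.

### B. Worst-case Guarantees

**Theorem 1 (Effect of tie-breaking).** Assume A1–A4.

1. If ties follow a fixed order of the chargers, Whittle's index policy has $\gamma_M=1/2$, with or without the LLLP interchange.
2. Every LLF policy satisfies $E_\pi\ge\frac45E^*$ on every trace, for all $M$ and $N$.
3. Every LLF policy satisfies
$$\gamma_M\le1-\max_{0\le k\le M}\frac{k(M-k)}{M(2M-k)},$$
where $k$ is an integer. The right side tends to $2\sqrt2-2\approx0.828$ as $M\to\infty$. Equality holds for $M=1$ and $M=2$, where the values are $1$ and $5/6$.

*Proof.* Part 1 is proved in Appendix A. Part 2 and the guarantees for $M\le2$ are proved in Appendix B. The upper bound in part 3 is proved in Appendix C. ∎

The example behind part 3 shows how LLF loses energy. Short requests first displace long ones. The long requests then run alone and leave chargers unused. A final burst turns their delay into a shortfall. LLF delivers energy in all three stages, and the proof of part 2 charges the loss against that energy. The difficulty is that such episodes can overlap and nest to any depth.

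## IV. Limits of Further Improvement

### A. Index Policies that Obey the LLLP Principle

**Definition 4 (LLLP index policy).** An *LLLP index policy* is a non-idling policy that gives priority to larger values of a function $\nu(T,B)$. The function must be strictly larger at a pending state than at any pending state it dominates. It may depend on $M$, $N$ and the cost parameters, but not on the arrivals, the time or the charger. Ties are broken arbitrarily.

LLF with ties broken toward larger demand is an example, with $\nu=-L+B/(B+1)$.

**Theorem 2 (A barrier for LLLP indices).** Assume A1–A4, and let $\pi$ be an LLLP index policy.

1. If $M$ is a multiple of five and $N\ge871M$, then $\gamma_{M,N}(\pi)\le21/25$.
2. If $M\ge2$ and $N\ge218M^2$, then $\gamma_{M,N}(\pi)\le11/13$.

*Proof.* See Appendix C. ∎

When $M$ is a multiple of five, Theorems 1 and 2 give
$$0.80\;\le\;\sup_{\pi}\gamma_M(\pi)\;\le\;0.84,$$
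where the supremum is over LLLP index policies.

### B. Arbitrary Online Policies

For a trace contained in slots $0,\dots,H-1$, the loss per slot of $\pi$ is $(E^*-\mathbb E[E_\pi])/H$. Let $\delta(M,N)$ be the infimum of the worst-case loss per slot over all online policies, including randomized ones.

**Theorem 3 (Order of the unavoidable loss).** Assume A1–A4, and put $K=\min\{M,N-M\}$.

1. If $K\le1$, then $\delta(M,N)=0$.
2. If $K\ge2$, then $K/24\le\delta(M,N)\le K/5$.

The upper bounds are met by every LLF policy when $M\le N-M$, and by every LPF policy otherwise.

*Proof.* See Appendix D. ∎

The proof exchanges the roles of charging and resting. This swaps the two coordinates of the LLLP order and turns LPF with limit $M$ into LLF with limit $N-M$.

### C. Nonlinear Penalties

The linear penalty cannot simply be dropped from Theorem 1. Let $F$ be increasing and convex with $F(0)=0$, and let demands be at most $\bar B$. Put
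$$w_1=1-c_0+F(1),\qquad w_2=1-c_0+F(\bar B)-F(\bar B-1).$$
The *gain* of a schedule is its undiscounted reward minus that of never charging.

**Proposition 2.** Every LLF policy obtains at least $\frac45\,w_1/w_2$ of the optimal gain. Over all $N$ and all lead times, no version of Whittle's index policy guarantees more than $w_1/w_2$, with or without the interchange.

*Proof.* See Appendix E. ∎

## V. Conclusion

At constant cost and with a linear penalty, the treatment of ties decides the worst-case performance of Whittle's index policy. Least-laxity tie-breaking raises the guarantee from $1/2$ to at least $4/5$. When $M$ is a multiple of five, no LLLP index raises it above $21/25$ uniformly in $N$. The exact guarantee of LLF for $M\ge3$ remains open, as does that of the best online policy.

## Appendix

### A. Proof of the Guarantee 1/2

Whittle's index policy is non-idling. The interchange preserves this property, since it never replaces an EV by one with smaller demand.

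Let $S$ be the set of slots in which a non-idling policy $\pi$ charges $M$ EVs. Any schedule delivers at most $M|S|\le E_\pi$ in $S$. Each EV is either completed by $\pi$ or charged by $\pi$ in every slot of its stay outside $S$. Hence any schedule delivers at most $E_\pi$ outside $S$, and $E^*\le2E_\pi$.

For the converse, place $M$ EVs of state $(2n,n)$ on the first $M$ chargers in the fixed order. Place $nM$ EVs of state $(n,1)$ on other chargers. Charging the short requests first gives $E^*=2nM$.

In slots $0,\dots,n-2$ all pending EVs have the same index, so the long requests are selected. Their demands are at least two in these slots, so no short request dominates them. The short requests therefore receive at most $M$ units, and $E_\pi\le(n+1)M$. Let $n\to\infty$. ∎

### B. Proof of the Guarantee for LLF

Fix a trace and an LLF schedule. We may assume $1\le b_j\le d_j-r_j$. Indeed, truncating a larger demand changes neither the feasible schedules, nor the pending status, nor $L_j^+$.

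For the bound $4/5$ we may also assume that $M$ is even. Duplicating every EV and doubling $M$ gives an LLF schedule with twice the energy, and the optimum at least doubles.

Let $f_j$ be the last slot in which $j$ is pending. Charging leaves $L_j^+$ unchanged, and waiting replaces it by $(L_j^+-1)^+$. An urgent EV stays urgent until it departs. Call $t$ a *loss slot* if an urgent EV waits at $t$. All EVs charged in a loss slot are urgent.

#### 1) Effective deadlines

We first show that LLF behaves like an earliest-deadline rule for suitably chosen deadlines.

**Lemma 1.** There are numbers $z_j\ge r_j$, possibly infinite, with the following properties.

- (a) If $j$ is urgent in a loss slot $t$, then $z_j\le t$.
- (b) If $j$ is present at $t>z_j$, then $j$ is urgent at $t$.
- (c) If $j$ waits at $t$ and $i$ is charged at $t$, then $z_i\le\max\{z_j,t\}$.

*Proof.* Fix a loss slot $z$ and put $\theta(z+1)=0$. For $t\le z$, define
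$$
\theta(t)=\begin{cases}\theta(t+1)+1,&\text{if some EV waits at $t$ with }L^+\le\theta(t+1),\\ \theta(t+1),&\text{otherwise.}\end{cases}
$$
In the first case call $t$ a *step*. Every EV charged at a step $t$ has $L^+\le\theta(t+1)$. Slot $z$ is a step, so $\theta(z)=1$.

Let $J_z$ consist of the EVs $j$ that are pending at some $t_0\le z$ with $L_j^+[t_0]<\theta(t_0)$. We claim that each $j\in J_z$ satisfies
$$L_j^+[t]\le\theta(t)\qquad\text{for } r_j\le t\le\min\{f_j,z\}+1. \tag{1}$$

Going backward from $t_0$, the strict inequality persists. Suppose $L_j^+[t+1]<\theta(t+1)$. If $j$ is charged at $t$, then $L_j^+[t]=L_j^+[t+1]<\theta(t)$. If $j$ waits, then $L_j^+[t]\le\theta(t+1)$, so $t$ is a step and again $L_j^+[t]<\theta(t)$.

Going forward, the weak inequality persists. This is clear when $t$ is not a step. At a step, a charged EV already has $L^+\le\theta(t+1)$, and a waiting EV moves to $(L^+-1)^+\le\theta(t+1)$. This proves (1).

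Define $z_j$ as the smallest loss slot $z$ with $j\in J_z$, or $\infty$ if there is none. Then $z_j\ge r_j$, and (a) follows from $\theta(z)=1$.

For (b), apply (1) with $z=z_j$. If $f_j>z$, then $L_j^+[z+1]=0$, so $j$ is urgent from $z+1$ on. Suppose instead that $f_j\le z$. Either $f_j=d_j-1$, or $j$ is completed at $f_j$ and
$$d_j-1-f_j=L_j^+[f_j+1]\le\theta(f_j+1)\le z-f_j .$$
In both cases $j$ is absent after $z$.

For (c), assume $z_j$ is finite. If $t>z_j$, then $t$ is a loss slot by (b), and $z_i\le t$ by (a). If $t\le z_j$, use the function $\theta$ of $z=z_j$. By (1), $j$ waits with $L_j^+[t]\le\theta(t)$, which forces $t$ to be a step. Thus $L_i^+[t]<\theta(t)$, so $i\in J_z$ and $z_i\le z_j$. ∎

An EV with $z_j=\infty$ never waits while urgent, by (a), so it is completed. By (c), it is never charged while an EV with finite $z_j$ waits. Deleting all such EVs leaves an LLF schedule with the same loss slots, and (a)–(c) still hold. The energy of LLF falls by their total demand, and the optimum falls by no more. It therefore suffices to treat the case in which every $z_j$ is finite.

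#### 2) Levels

We assign each slot a level $h(t)\in\{0,\dots,M\}\cup\{\infty\}$, working backward in time. For an EV $j$ pending at $t$, put
$$\sigma_j(t)=\min\{h(s):t<s\le z_j\},\qquad m_j=\sigma_j(f_j),$$
with $\min\emptyset=\infty$. Both numbers depend only on slots after $t$, and $m_j\ge\sigma_j(t)$.

If at least $M$ pending EVs have $\sigma_j(t)=\infty$, set $h(t)=\infty$. Otherwise, let $h(t)$ be the largest $n\le M$ such that at least $n$ pending EVs have $m_j\ge n$. By maximality,
$$h(s)<M\ \Longrightarrow\ \text{at most $h(s)$ EVs pending at $s$ have } m_j>h(s). \tag{2}$$

Let $a(t)$ be the number of EVs charged at $t$. Let $X(t)$ be the set of EVs that are charged or urgent at $t$.

**Lemma 2.** Every loss slot has infinite level. If $h(t)=\infty$, then $a(t)=M$ and $\sigma_j(t)=\infty$ for all $j\in X(t)$.

*Proof.* In a loss slot, $X(t)$ consists of more than $M$ urgent EVs. Each has $z_j\le t$ by (a), so $\sigma_j(t)=\infty$.

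In any other slot, $X(t)$ is the set of charged EVs. If $h(t)=\infty$, at least $M$ EVs are pending, so $a(t)=M$. Suppose that a charged EV $i$ has finite $\sigma_i(t)$. Then some EV $j$ with $\sigma_j(t)=\infty$ waits. But (c) gives $(t,z_i]\subseteq(t,z_j]$, a contradiction. ∎

#### 3) Weights

Define a nondecreasing function on $[0,1]$ by
$$g(y)=\frac{(25y-4)^+}{36}\quad(y<1),\qquad g(1)=\frac58 .$$

**Lemma 3.** For $0\le x\le y\le1$ with $x<1$,
$$(1-y)g(y)\le \frac y4, \tag{3}$$
$$(1-y)\big(g(y)-g(x)\big)+x\Big(\frac58-g(x)\Big)+\frac{(x-\frac12)^+}{4}\le\frac14. \tag{4}$$

*Proof.* Inequality (3) follows from the identity
$$\frac y4-\frac{(1-y)(25y-4)}{36}=\frac{(5y-2)^2}{36}.$$

The first term of (4) is at most $\frac{25}{36}(1-y)(y-x)\le\frac{25}{144}(1-x)^2$. Also $g(x)\ge(25x-4)/36$. The left side of (4) is therefore at most the larger of
$$\frac{25}{144}+\frac{7}{18}x-\frac{25}{48}x^2\qquad\text{and}\qquad\frac{7}{144}+\frac{23}{36}x-\frac{25}{48}x^2 .$$
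Their maxima over all real $x$ are $\frac{25}{144}+\frac{49}{675}<0.247$ and $\frac7{144}+\frac{529}{2700}<0.245$. ∎

Call $j$ *free* if every slot in $[r_j,z_j]$ has infinite level. A free EV has $m_j=\infty$.

Order the EVs by arrival time, with ties fixed once and for all. Call an EV $j$ with $m_j=\infty$ *marked* if there is a slot $s\le z_j$ such that

- $h(s)<M$, and
- $j$ is among the first $M/2$ EVs that are pending at $s$ and have $m=\infty$.

A marked EV is not free. Assign the weights
$$
\lambda_j=\begin{cases}1,&j\text{ free},\\ 5/8,&j\text{ marked},\\ 7/8,&m_j=\infty,\ j\text{ neither free nor marked},\\ g(m_j/M),&m_j<\infty .\end{cases}
$$

The quantity $\min\{B_j[t],T_j[t]\}$ falls from $b_j$ to zero during the stay of $j$. It falls by one exactly when $j\in X(t)$. Hence $j$ belongs to $X(t)$ in exactly $b_j$ slots.

Let $Y(t)$ be the set of EVs charged at $t$ by an optimal schedule. Each $j$ belongs to $Y(t)$ in at most $b_j$ slots. Since $\lambda_j\le1$, we obtain $E^*-E_\pi\le\sum_te(t)$, where
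$$e(t)=\sum_{j\in Y(t)}\lambda_j+\sum_{j\in X(t)}(1-\lambda_j)-a(t).$$
It remains to prove $e(t)\le a(t)/4$ for every $t$.

#### 4) Slots of infinite level

Here $a(t)=M$, so $e(t)\le\sum_{j\in X(t)}(1-\lambda_j)$. By Lemma 2, every $j\in X(t)$ has $m_j=\infty$, and every slot of finite level in $[r_j,z_j]$ precedes $t$.

*Fewer than $M$ members of $X(t)$ are not free.* Suppose there is such a member, and let $s$ be the last slot of finite level before $t$. Every such member is pending at $s$ and has $\sigma_j(s)=\infty$. Since $h(s)$ is finite, there are fewer than $M$ of them.

*At most $M/2$ members of $X(t)$ are marked.* Take the last marked member in arrival order, and a slot $s<t$ that marks it. All other marked members precede it in the order and are pending at $t$. They are therefore pending at $s$, and the marking rule gives the claim.

It follows that
$$e(t)\le\frac M8+\frac14\cdot\frac M2=\frac M4 .$$

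#### 5) Slots of finite level

Let $h(t)=n<\infty$. Then $t$ is not a loss slot, so $X(t)$ is the charged set and
$$e(t)=\sum_{j\in Y(t)}\lambda_j-\sum_{j\in X(t)}\lambda_j .$$

Let $R$ be the set of EVs that are present but not charged at $t$. By (b), each $j\in R$ has $t\le z_j$, so it is not free. If $j\in R$ is already completed, then $t\in(f_j,z_j]$, so $m_j\le n$.

Put $p=g(n/M)$. Since $|Y(t)|\le M$,
$$e(t)\le pM-\sum_{j\in X(t)}\min\{\lambda_j,p\}+\sum_{j\in R}(\lambda_j-p)^+ . \tag{5}$$
Completed EVs contribute nothing to the last sum.

*Case 1: no EV waits.* At least $n$ charged EVs have weight at least $p$. By (5) and (3),
$$e(t)\le(M-n)p\le n/4\le a(t)/4 .$$

In the remaining cases some EV waits, so $a(t)=M$. Let $k=\min_{i\in X(t)}\sigma_i(t)$. This is finite because $h(t)$ is finite. All $M$ charged EVs have $m_i\ge k$, so $k\le n$.

*Case 2: $k=M$.* Charged EVs have weight at least $5/8$, and EVs in $R$ have weight at most $7/8$. Since $|Y(t)\setminus X(t)|\le|X(t)\setminus Y(t)|\le M$, we get $e(t)\le M/4$.

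*Case 3: $k<M$.* Choose a charged EV $i$ and a slot $s\in(t,z_i]$ with $h(s)=k$. By (c), $s\le z_j$ for every waiting EV $j$.

Let $U$ be the set of waiting EVs with $m_j>k$, and put $u=|U|$. Each $j\in U$ is pending at $s$, since otherwise $s\in(f_j,z_j]$ would give $m_j\le k$. By (2), $u\le k$.

Also by (2), at most $k$ EVs pending at $s$ have $m=\infty$. A member of $U$ that is among the first $M/2$ of them is marked. Thus at most $(k-M/2)^+$ members of $U$ have weight $7/8$, and the others have weight at most $5/8$. Waiting EVs outside $U$ have weight at most $p$. Therefore
$$\sum_{j\in R}(\lambda_j-p)^+\le u\Big(\frac58-p\Big)+\frac{(k-M/2)^+}{4}.$$

Every charged EV has weight at least $g(k/M)$. If $n>k$, every waiting EV with $m_j\ge n$ lies in $U$, so at least $n-u$ charged EVs have weight at least $p$. Hence
$$pM-\sum_{j\in X(t)}\min\{\lambda_j,p\}\le(M-n+u)\big(p-g(k/M)\big).$$
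If $n=k$, both sides of this inequality are zero.

Adding the two bounds and using $u\le k$ gives
$$e(t)\le(M-n)\Big(g\big(\tfrac nM\big)-g\big(\tfrac kM\big)\Big)+k\Big(\frac58-g\big(\tfrac kM\big)\Big)+\frac{(k-M/2)^+}{4}. \tag{6}$$
By (4), the right side is at most $M/4$.

Summing over $t$ yields $E^*-E_\pi\le E_\pi/4$, which proves part 2 of Theorem 1. ∎

#### 6) The cases $M=1$ and $M=2$

Evenness of $M$ was used only for marking, which we now omit.

For $M=1$, give weight one to free EVs and zero to all others. At infinite level, every member of $X(t)$ is free. At finite level, no member of $R$ is free. Thus $e(t)\le0$ in every slot, and LLF is optimal.

For $M=2$, replace $g$ by $g(0)=0$, $g(\frac12)=\frac15$, $g(1)=\frac35$. Give weight $3/5$ to every EV with $m_j=\infty$ that is not free. At infinite level, $X(t)$ contains at most one such EV, so $e(t)\le2/5$. Case 1 gives $e(t)\le n/5$, and Case 2 gives $e(t)\le0$. In Case 3, (6) holds with $3/5$ in place of $5/8$ and without its last term. This gives $e(t)\le1/5$ for $k=0$ and $e(t)\le2/5$ for $k=1$. Hence $e(t)\le a(t)/5$ in every slot, and $E_\pi\ge\frac56E^*$. ∎

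### C. Proof of the Upper Bounds for Index Policies

#### 1) A family of traces

Let $D$ divide $M$, let $0<k<D$ be an integer, and put $x=k/D$. For positive integers $n$ and $\ell$, put $H=(2D-k)n+\ell$. The trace has three kinds of arrivals.

- At time zero, $xM$ *long* EVs arrive with demand $Dn$ and deadline $H$.
- The first $Dn$ slots form $n$ cycles of length $D$. At the start of each cycle, $(D-k)M$ *short* EVs of state $(D,1)$ arrive.
- In each of the slots $Dn,\dots,H-1$, $M$ EVs of state $(1,1)$ arrive.

A clairvoyant scheduler charges the long EVs and $(1-x)M$ short EVs in each of the first $Dn$ slots. It then charges the new arrivals. Thus $E^*=MH$.

Call a non-idling schedule *short-first* if it gives short EVs priority over long ones. In each cycle it charges short EVs for $D-k$ slots, and then only long EVs for $k$ slots. It leaves $k(1-x)M$ units of capacity unused per cycle, so
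$$\frac{E_\pi}{E^*}\le1-\frac{k(1-x)n}{H}. \tag{7}$$

Consider a slot of this schedule in which a short EV is pending. Let $v\ge1$ be the number of cycles left, including the current one. The long EVs then have demand and laxity
$$B=(D-k)n+kv,\qquad \ell+(D-k)(v-1)<L\le\ell+(D-k)v. \tag{8}$$

#### 2) Proof of the upper bound in Theorem 1

Take $D=M$ and $\ell=M$. By (8), the long EVs have more laxity than any pending short EV, so LLF is short-first. As $n\to\infty$, the right side of (7) tends to $1-x(1-x)/(2-x)$, which is the stated bound. Its minimum over real $x\in[0,1]$ is $2\sqrt2-2$, attained at $x=2-\sqrt2$. ∎

#### 3) Proof of Theorem 2

Take $(D,k)=(5,3)$ for part 1 and $(D,k)=(M,\lceil M/2\rceil)$ for part 2. In both cases $1/2\le x\le2/3$. Put $n=348$ and $\ell=(D-k)n/4$, so that $\ell\ge29D$. Since $k\le4(D-k)$, every state in (8) satisfies
$$29D\le L\le5\ell,\qquad B<4L+D. \tag{9}$$

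*Case A: every state in (8) has index below $\nu(D,1)$.* A pending short EV has index at least $\nu(D,1)$ by the LLLP property. By induction on time, the policy is short-first. Then (7) gives
$$\frac{E_\pi}{E^*}\le1-\frac{4x(1-x)}{9-5x}.$$
The right side equals $21/25$ at $x=3/5$. It is at most $11/13$ exactly when $(2x-1)(13x-9)\le0$, which holds on $[1/2,2/3]$.

*Case B: some state in (8), with laxity $L$ and demand $B$, has index at least $\nu(D,1)$.* We use a second trace. At time zero, $M$ long EVs arrive with laxity $L$ and demand $B+L$, together with $LM$ EVs of state $(L,1)$. Charging the unit requests first completes every EV, so $E^*=M(B+2L)$.

In slots $t<L-D$, the unit requests have lead time greater than $D$. Their index is therefore below $\nu(D,1)$. As long as the long EVs have been charged in every slot, they have laxity $L$ and demand greater than $B$. Their index is therefore above $\nu(D,1)$. So only long EVs are charged in these slots, and $E_\pi\le M(B+L+D)$. By (9),
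$$\frac{E_\pi}{E^*}\le1-\frac{L-D}{6L+D}\le\frac{21}{25}.$$

Either trace uses at most $(5\ell+1)M$ chargers. This is $871M$ in part 1 and at most $218M^2$ in part 2. ∎

### D. Proof of Theorem 3

#### 1) Upper bounds

By Theorem 1, LLF loses at most $E^*/5\le MH/5$, and it loses nothing when $M=1$. When $M=N$, every non-idling policy is optimal. It remains to bound the loss of LPF for $M'=N-M\ge1$.

Truncate demands so that $b_j\le d_j-r_j$. Fill each empty charger in each slot with an EV of state $(1,0)$. Define the *complementary trace* to have the same stays, demands $b'_j=d_j-r_j-b_j$, and power limit $M'$. Let $E'^*$ be its optimal energy, and put $b=\sum_jb_j$.

In an optimal schedule of the original trace, choose $M'$ uncharged EVs in each slot. EV $j$ is chosen at most $b'_j$ times plus its shortfall. Discarding the excess choices gives a complementary schedule. Therefore
$$E'^*\ge M'H-(b-E^*). \tag{10}$$

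Now rank all $N$ present EVs in LPF order, with completed EVs last. Define a complementary schedule that charges those among the last $M'$ EVs that have positive laxity. Its remaining demands satisfy
$$\min\{B'_j[t],T_j[t]\}=L_j^+[t]. \tag{11}$$
This holds on arrival, and it is preserved in each of the following cases.

- If $L_j^+=0$, both sides stay zero.
- If $L_j>0$ and $j$ is among the last $M'$, both sides fall by one.
- If $L_j>0$ and LPF charges $j$, then $B'_j=L_j<T_j$, and both sides are unchanged.
- If $j$ is completed and among the first $M$, both sides equal $T_j$ and fall by one.

By (11), an EV is pending in the complementary trace exactly when $L_j>0$. The positive part of its complementary laxity is then $B_j$. The complementary schedule is therefore an LLF schedule. Let $E'$ be its energy.

Each unit of its unused capacity corresponds to an urgent EV that waits under LPF, and hence to one unit of shortfall. Thus $b-E_{\rm LPF}=M'H-E'$. Together with (10), this gives
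$$E^*-E_{\rm LPF}\le E'^*-E'.$$
By Theorem 1, the right side is at most $M'H/5$, and it is zero when $M'=1$.

#### 2) Lower bound

Let $K\ge2$ and $q=\lfloor K/2\rfloor\ge K/3$. At time zero there arrive $q$ EVs of state $(2,1)$, $q$ of state $(4,2)$, and $M-q$ of state $(1,1)$. Let $y$ be the number of $(4,2)$ EVs that the policy charges in slot zero. Consider two continuations, each using at most $M+2q\le N$ chargers.

In the first, $M$ EVs of state $(1,1)$ arrive in slot one. The optimum postpones the $(4,2)$ EVs and delivers $2M+2q$. The policy delivers at most $2M$ in slots zero and one, and at most $2q-y$ afterward. It loses at least $y$.

In the second, $M-2q$ EVs of state $(1,1)$ arrive in slot one, and $M$ arrive in each of slots two and three. The optimum charges the $(4,2)$ EVs immediately and delivers $4M$. In slots zero and one the policy delivers at most
$$(M-q)+(M-2q)+q+(y+q)=2M-q+y .$$
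It loses at least $q-y$.

The policy chooses $y$ before the continuation is revealed. One of the two traces therefore has expected loss at least $q/2$ over four slots, which is at least $K/24$ per slot. Concatenating blocks with independent, equally likely continuations gives the same bound on arbitrarily long traces. ∎

### E. Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Let $V_\pi=\mathbb E\sum_t\beta^ta(t)$ be the discounted energy. A unit delivered at time $t$ raises the discounted reward by an amount between $w\beta^{t+\bar T}$ and $w\beta^t$. Since $(1-\beta^{\bar T})V_\pi\le M\bar T$,
$$w(V_\pi-M\bar T)\le G_\pi-G_0\le wV_\pi. \tag{12}$$

By A2, arrivals do not depend on the actions. Apply the hypothesis of part 1 to the trace of EVs that have arrived by slot $t$. On that trace, $\pi$ delivers at most $M\bar T$ units after $t$. Its energy through slot $t$ is thus at least $\gamma$ times that of an optimal policy $\pi^*$, minus $M\bar T$. Multiplying by $(1-\beta)\beta^t$ and summing gives $V_\pi\ge\gamma V_{\pi^*}-M\bar T$. Part 1 now follows from (12).

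The model of [1] lets the arrival law depend on the charger and on a periodic time index, so it includes the repetition of any trace. For such arrivals, $(1-\beta)V_\pi$ is asymptotically at most $\gamma E^*/H$, where $H$ is the period. Repeating the optimal schedule attains $E^*/H$. Part 2 follows from (12). ∎

*Proof of Proposition 2.* By convexity, each delivered unit adds between $w_1$ and $w_2$ to the gain. The first claim then follows from Theorem 1.

For the second, let $nM$ EVs of state $(n,\bar B)$ arrive at time zero. Let $M$ EVs of state $(1,1)$ arrive in each of the first $n$ slots. Before slot $n-\bar B$, the large requests have positive laxity. By Theorem 1 of [1] their index is $1-c_0$, which is below the index $w_1$ of the unit requests. They do not dominate the unit requests either. The gain of the policy is therefore at most $M(nw_1+\bar Bw_2)$. Giving one unit to each large request gains $nMw_2$. Let $n\to\infty$. ∎

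## References

[1] Z. Yu, Y. Xu, and L. Tong, "Large-scale charging of electric vehicles: A multi-armed bandit approach," arXiv:1605.07578, 2016.

[2] P. Whittle, "Restless bandits: Activity allocation in a changing world," *J. Appl. Probab.*, vol. 25A, 1988.

[3] Y. Xu, F. Pan, and L. Tong, "Dynamic scheduling for charging electric vehicles: A priority rule," *IEEE Trans. Autom. Control*, 2016; arXiv:1602.00372.

[4] Z. Yu, Y. Xu, and L. Tong, "Deadline scheduling as restless bandits," *IEEE Trans. Autom. Control*, 2018; arXiv:1610.00399.

[5] M. L. Dertouzos and A. K. Mok, "Multiprocessor on-line scheduling of hard-real-time tasks," *IEEE Trans. Softw. Eng.*, vol. 15, 1989.

[6] C. A. Phillips, C. Stein, E. Torng, and J. Wein, "Optimal time-critical scheduling via resource augmentation," *Algorithmica*, vol. 32, 2002.

[7] T. W. Lam and K. K. To, "Trade-offs between speed and processor in hard-deadline scheduling," in *Proc. SODA*, 1999.

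[8] S. Anand, N. Garg, and N. Megow, "Meeting deadlines: How much speed suffices?" in *Proc. ICALP*, 2011.

[9] N. Chen, C. Kurniawan, Y. Nakahira, L. Chen, and S. H. Low, "Smoothed least-laxity-first algorithm for EV charging," arXiv:2102.08610, 2021.

[10] F. Y. L. Chin and S. P. Y. Fung, "Online scheduling with partial job values: Does timesharing or randomization help?" *Algorithmica*, vol. 37, 2003.

[11] B. Alinia, M. S. Talebi, M. H. Hajiesmaili, A. Yekkehkhany, and N. Crespi, "Competitive online scheduling algorithms with applications in deadline-constrained EV charging," in *Proc. IWQoS*, 2018.

[12] B. Sun, A. Zeynali, T. Li, M. Hajiesmaili, A. Wierman, and D. H. K. Tsang, "Competitive algorithms for the online multiple knapsack problem with application to electric vehicle charging," arXiv:2010.00412, 2020.

[13] B. Kalyanasundaram and K. R. Pruhs, "An optimal deterministic algorithm for online b-matching," *Theoret. Comput. Sci.*, vol. 233, 2000.

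[14] N. R. Devanur, Z. Huang, N. Korula, V. S. Mirrokni, and Q. Yan, "Whole-page optimization and submodular welfare maximization with online bidders," in *Proc. ACM EC*, 2013.

[15] M. E. Hussein and U. Schwiegelshohn, "Utilization of nonclairvoyant online schedules," *Theoret. Comput. Sci.*, vol. 362, 2006.

[16] W. A. Horn, "Some simple scheduling algorithms," *Naval Res. Logist. Quart.*, vol. 21, 1974.
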